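# Motion planning with three exposure limits is undecidable in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot moves in a polygonal planar environment with $k$ possibly overlapping risk zones. Each zone has a clock that measures the time since the robot was last outside it. For $k=1$ this is the model of Salzman, Hou and Srinivasa, who asked how hard its planar version is. We show that if each clock must stay at or below a given limit, then the existence of a path is decidable for two zones and undecidable for three. Undecidability holds with no obstacles, equal limits, integer coordinates and a bounded number of polygon vertices. If the limits are replaced by the original exponential penalty, summed over three zones, then approximating the optimal cost is PSPACE-complete for coordinates given in binary. On a roadmap, in contrast, a shortest walk that respects the limits can be found in polynomial time for every fixed $k$.

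## 1 Introduction

Salzman, Hou and Srinivasa (2017) introduced *risk-aware motion planning*, in which a robot pays a super-linear penalty for each uninterrupted stay in a risk zone. This cost lacks optimal substructure. They nevertheless optimized it on roadmaps in polynomial time, and conjectured that the continuous planar problem is NP-hard.

Their two motivating applications are hiding from a pursuer and staying visible to an operator. A robot that must do both faces two risk zones, each with its own clock, and the need to localize periodically adds a third. We ask how hard planning becomes when the cost remembers several such clocks. We study both the exponential penalty and its extreme form, a hard limit on each clock. We do not address the conjecture for a single zone.

An analogy explains why the number of zones matters. A traveller must find water, shade and a radio signal, each at least once every three kilometres. With only the first two needs, the route regularly passes water and shade that are at most one and a half kilometres apart. The traveller can pace between them indefinitely, and usually drift sideways while doing so, which erases the past. With three needs, met in turn one kilometre apart, turning back is impossible. If there is also no distance to spare, the traveller's exact sideways position is preserved forever.

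Our main construction rests on two observations:

1. Three staggered clocks turn the open plane into a system of one-way streets. The robot's distance from the curb is an exact real-valued register.
2. Slanting the boundary of a safe region adds a linear term to an exposure time. An exposure limit then becomes the equality case of the Cauchy–Schwarz inequality, and forces an affine update of the register.

We use them to encode Hilbert's tenth problem, showing that planning with three exposure limits is undecidable even without obstacles (Secs. 4 and 5). This proof uses limits that are met with equality. A stable version shows that the exponential cost with three zones is PSPACE-hard to approximate, using exponentially large coordinates. We match this with a PSPACE upper bound (Sec. 6).

Both the third zone and the continuum are needed for undecidability. Two limits are decidable, even amid polygonal obstacles, and any fixed number of limits can be handled in polynomial time on a roadmap (Sec. 7).

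## 2 Related work

### 2.1 Planning with resets

The closest work is that of Salzman, Hou and Srinivasa (2017) and the accompanying problem note of Salzman and Srinivasa (2016). A single budget that is restored in a safe set was treated numerically by Takei et al. (2015), and for polytopes by Surur and Ornik (2026).

On graphs, Ho and Ouaknine (2015) proved that patrolling under revisit deadlines is PSPACE-complete when the number of deadlines is unbounded. Reachability in timed automata is PSPACE-complete with just two clocks (Fearnley and Jurdziński 2015). There, clocks can also be tested against lower bounds, which exposure limits cannot do.

### 2.2 Hardness in low dimensions

Shortest paths amid polyhedra in $\mathbb R^3$ are NP-hard to compute (Canny and Reif 1987). Shortest paths through weighted planar regions can be approximated efficiently (Mitchell and Papadimitriou 1991), but cannot be expressed by radicals (De Carufel et al. 2014). The latter result concerns the form of the answer rather than decidability.

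We borrow the idea of storing data in the position of a ray from Reif, Tygar and Yoshida (1994), who proved ray tracing undecidable in three dimensions. Similarly, piecewise-constant flows have undecidable reachability in three dimensions, although not in two (Asarin, Maler and Pnueli 1995). In both settings a law of motion is imposed. Our robot may move in any direction at any time.

### 2.3 Undecidable arithmetic

Defining multiplication from addition and a restricted divisibility relation is a classical route to undecidability; see, e.g., Pheidas (1987). Divisibility by powers of two coprime bases does not suffice (Nieuwveld 2026), and we also use products of powers. Quartz et al. (2026) recently derived the undecidability of $2\times2$ matrix mortality from a reachability problem on the projective line. We claim no priority for undecidability with one register as such. We need a version whose operations our geometry can perform, and prove it directly in Sec. 4.

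## 3 Problem formulation

An *environment* consists of a compact connected free space $F\subset\mathbb R^2$, closed safe sets $S_1,\dots,S_k\subseteq F$, and points $x_s,x_g\in\bigcap_i S_i$. All are subcomplexes of a finite triangulation with rational vertices, given in binary. The $i$-th *risk zone* is $F\setminus S_i$. There are *no obstacles* if $F$ is a rectangle. We call the indices $i$ *colours*.

A *path* is a curve $\gamma$ of finite length in $F$ from $x_s$ to $x_g$, traversed at unit speed. Its $i$-th exposure time $\lambda_i(t)$ is the time since it was last in $S_i$. An *$i$-excursion* is a subpath whose endpoints lie in $S_i$ and whose other points do not. The cost is

$$c(\gamma)=\sum_{i=1}^k\int e^{\lambda_i(t)}\,dt ,$$

so an excursion of length $\ell$ contributes $e^\ell-1$. For $k=1$ this is the cost of Salzman, Hou and Srinivasa. Given positive rational limits $T_1,\dots,T_k$, a path is *admissible* if every $i$-excursion has length at most $T_i$.

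**P1** *Bounded-exposure planning.* Given an environment and limits, decide whether an admissible path exists.

**P2** *Penalized planning with gap $G$.* Given an environment and an integer $B\ge0$ in binary, distinguish the case that some path costs at most $e^B$ from the case that every path costs more than $Ge^B$.

**P3** *Bounded-exposure planning on a roadmap.* Given limits and a roadmap containing $x_s$ and $x_g$, find a shortest admissible walk or report that none exists. The roadmap may be directed and has rational edge lengths. It is refined so that, for each $i$, every edge either lies in $S_i$ or has its interior outside $S_i$.

**Theorem 1.** *P1 is undecidable for $k=3$. This holds even if there are no obstacles, the limits are equal, each $S_i$ is a union of pairwise disjoint convex polygons with integer vertices and nonempty interiors, and the number of vertices is bounded by an absolute constant.*

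**Theorem 2.** *P1 is decidable for $k\le2$.*

**Theorem 3.** *For every fixed $k$, P2 with gap $2$ is in PSPACE. For every fixed $0<\theta<1$, P2 with gap $2^{N^\theta}$ is PSPACE-hard for $k=3$ and no obstacles, where $N$ is the input length.*

**Theorem 4.** *For every fixed $k$, P3 can be solved in polynomial time.*

## 4 Preliminaries

We first define the machines that the robot will simulate, and then show that their acceptance problem is undecidable.

### 4.1 Interval programs

A *Pythagorean ratio* is a number $v/u$, where $u,v$ are positive rationals with $u^2+v^2=1$. Examples are $3/4$, $5/12$, $7/24$, $20/21$ and their reciprocals.

An *interval program* has a positive rational initial value, a positive rational target value, and finitely many rules. A rule allows the step

$$\xi\ \longmapsto\ \xi'=\rho'\rho''\xi+c_1+c_2\qquad\text{provided that }\xi\in I\text{ and }\xi'\in J .$$

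Here $I,J$ are closed intervals with positive rational endpoints, $\rho',\rho''$ are Pythagorean ratios, and $c_1\ge c_2$ are reals with rational squares. The program *accepts* if some finite sequence of steps leads from the initial value to the target.

### 4.2 Undecidability of interval programs

In this subsection unknowns range over $\mathbb N=\{0,1,\dots\}$. For $p\in\{4,9,25\}$, let $\mathrm{Div}_p(u,z)$ say that $u$ is a power of $p$ and $z$ is a nonnegative multiple of $u$. Let $\mathrm{Prod}(u,v,w)$ say that $u$ is a power of $4$, $v$ is a power of $25$, and $w=uv$.

**Lemma 1.** *We have $c=ab$ if and only if there are $P,P',Q,R,W,W',z$ with*

$$\mathrm{Div}_4(P,z),\quad \mathrm{Prod}(P,R,W),\quad z<W,\quad a<R,\quad \mathrm{Div}_{25}(R,P-1),\quad \mathrm{Div}_{25}(R,z-a),$$

$$\mathrm{Prod}(P',R,W'),\quad 3b<P',\quad W'\le Q,\quad 3c<Q,\quad \mathrm{Div}_9(Q,P-1-3b),\quad \mathrm{Div}_9(Q,z-a-3c).$$

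**Proof.** The first line says that $z/P$ and $a$ are integers in $[0,R)$ that are congruent modulo $R$. Hence $z=aP$. The second line then gives $3c\equiv 3ab\pmod Q$, with both sides in $[0,Q)$. So $c=ab$.

Conversely, let $c=ab$. Choose powers $R>a$, $P'>3b$ and $Q>P'R$ of $25$, $4$ and $9$, respectively. Modulo $Q$, the residues congruent to $1$ modulo $3$ form a cyclic group of order $Q/3$, generated by $4$. Euler's totient $\varphi(R)$ is prime to $3$, so $4^{\varphi(R)}$ also generates this group. Take a power $P\ge1+3b$ of $4^{\varphi(R)}$ with $P\equiv1+3b\pmod Q$. Then $P\equiv1\pmod R$, and $z=aP$, $W=PR$, $W'=P'R$ satisfy all conditions. ∎

A *scaling automaton* is a nondeterministic finite automaton with a vector $y\in\mathbb Q^m$, initially zero. Each transition either adds an integer vector to $y$ or multiplies all of $y$ by $p^{\pm1}$, where $p\in\{4,9,25\}$. The final state has no outgoing transitions. The automaton accepts if it can reach that state with $y=0$.

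**Lemma 2.** *Acceptance is undecidable for scaling automata, even with a fixed dimension and a fixed number of transitions.*

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), there is a fixed Diophantine equation with one parameter whose solvability in $\mathbb N$ is undecidable. Break it into linear equations and products, and apply Lemma 1. After adding slack variables and copies, we obtain an integer system $A\mathbf z=\mathbf b$ together with constraints $\mathrm{Div}_p$ and $\mathrm{Prod}$. Only $\mathbf b$ depends on the parameter. We may assume that each unknown occurs exactly once in the constraints, since a free unknown $z$ can be given the constraint $\mathrm{Div}_4(u,z)$ with a fresh $u$.

During a run, let $\pi$ be the reciprocal of the product of the multipliers used so far. Multiplications leave $\pi y$ unchanged, and adding a vector $\mathbf v$ increases $\pi y$ by $\pi\mathbf v$. So the final vector is zero exactly when the added vectors, each weighted by the current $\pi$, sum to zero.

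Use one coordinate for each equation and one for each constraint. The automaton first adds $-\mathbf b$ to the equation coordinates and $-1$ to every constraint coordinate. It then runs one block for each constraint. To *emit* an unknown is to add its column of $A$.

- For $\mathrm{Div}_p(u,z)$: multiply $\pi$ by $p$ any number of times, emit $u$ once, emit $z$ any number of times, and divide $\pi$ by $p$ any number of times.
- For $\mathrm{Prod}(u,v,w)$: multiply $\pi$ by any power of $4$, emit $u$, multiply $\pi$ by any power of $25$, emit $w$, divide $\pi$ by any power of $4$, emit $v$, and divide $\pi$ by any power of $25$.

Each block ends by adding $1$ to its own coordinate. Thus the constraint coordinates vanish exactly when $\pi=1$ after every block.

Assign to each unknown the sum of $\pi$ over its emissions. By unique factorization, the runs of a block that start and end with $\pi=1$ produce exactly the solutions of its constraint. The equation coordinates vanish exactly when $A\mathbf z=\mathbf b$. ∎

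**Lemma 3.** *Acceptance is undecidable for interval programs, even with a bounded number of rules.*

**Proof.** Let $\omega_1,\dots,\omega_m$ be the square roots of the first $m$ primes. Together with $1$, they are linearly independent over $\mathbb Q$ (Besicovitch 1940). Also,

$$2=\tfrac{24}{7}\cdot\tfrac{21}{20}\cdot\tfrac{5}{12}\cdot\tfrac43,\qquad 3=2^2\cdot\tfrac34,\qquad 5=2^2\cdot3\cdot\tfrac5{12}.$$

Hence $4^{\pm1}$, $9^{\pm1}$, $25^{\pm1}$ and $900$ are products of squares of Pythagorean ratios.

We turn a scaling automaton into an automaton with one real register $r\in[0,Z]$, for a large integer $Z$. The register must start and end at $0$.

- An addition of $\mathbf v$ becomes $m$ transitions that add the numbers $v_j\omega_j$.
- A multiplication becomes a fixed sequence of multiplications by squares of Pythagorean ratios.
- The final state gets a cycle of such multiplications whose product is $900$.
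- Every state gets loops that add $1$ and $-1$.

Let $y$ undergo the corresponding additions and multiplications. Then $r-\sum_j y_j\omega_j$ is always rational. So $r=0$ at the end implies $y=0$, and the scaling automaton accepts.

Conversely, follow an accepting run of the scaling automaton. Let $H$ be an integer bounding all $|v_j\omega_j|$. Use the loops to move $r$ into $[H,H+1]$ before each addition, and into $[0,1]$ before each sequence of multiplications. Do not use them inside a sequence. This keeps $r$ in $[0,Z]$ for a computable $Z$, and between sequences it keeps $r-\sum_jy_j\omega_j$ in $\mathbb Z[1/30]$. We therefore reach the final state with $r\in\mathbb Z[1/30]$. Repeatedly reducing modulo $1$ and multiplying by $900$ leads to $r=0$.

Finally, number the states $1,2,\dots$ and encode state $q$ and register $r$ as $\xi=(Z+1)q+r$. The states occupy disjoint intervals. Each transition becomes one rule, with the multiplier $1$ written as $\frac43\cdot\frac34$. ∎

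## 5 Planning with three exposure limits

In this section $T_1=T_2=T_3=3$ and $\delta=1/100$. The free space is a rectangle containing the whole construction. The safe sets consist of small convex polygons, which we call *marks*.

### 5.1 Street maps

Take a finite subgraph of the square grid with spacing $3+\delta$, and give each edge one direction. At every vertex centre an axis-parallel $\delta\times\delta$ square of colour $3$, called a *plaza*. The $3\times\delta$ rectangle between the plazas of an edge is a *street*. Streets serve only to describe the construction, and nothing confines the robot to them.

On each street we use coordinates $(t,x)\in[0,3]\times[0,\delta]$. Here $t$ increases in the direction of the edge, and the *offset* $x$ is the distance from the left curb. For $i=1,2$ the street carries a mark of colour $i$ of the form

$$\{(t,x):\alpha(x)\le t\le\beta(x)\}.$$

The default sides are $\alpha=i-3\delta$ and $\beta=i+3\delta$. We will modify some of them below.

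Two plazas contain $x_s$ and $x_g$ and belong to all three safe sets. The start plaza has a single street, which is outgoing, and the goal plaza has a single street, which is incoming. They are more than $4$ apart. We consider only the part of a path that ends at its first arrival at the goal plaza and begins at its last preceding departure from the start plaza.

Call the graph's vertices and the points that trisect its edges *stations*. Each station has one mark. All our modifications keep that mark within distance $4\delta$ of the station.

**Lemma 4.** *A path whose excursions have length at most $3.01$ visits the marks in the order of a directed walk from the start to the goal.*

**Proof.** List the marks $M_0,\dots,M_n$ that the path touches, merging consecutive repetitions. A *hop* is the subpath from the last contact with one entry of the list to the first contact with the next. Stations are more than $1$ apart, so each hop has length at least $1-8\delta=0.92$.

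Any three consecutive entries among $M_1,\dots,M_{n-1}$ have three different colours. Otherwise one excursion would contain four hops and have length at least $3.68$.

Any three consecutive hops lie in one excursion, since the two marks between them miss a colour. Also $n\ge3$, since otherwise the whole path would be one excursion. Hence every hop has length at most $3.01-1.84=1.17$, and joins stations at distance at most $1.25<\sqrt2$. Such stations are consecutive on an edge of the graph.

It follows that $M_1$ and $M_2$ have colours $1$ and $2$, and that the colours continue $3,1,2,3,\dots$. A hop against the direction of an edge would violate this order. ∎

Call a street *ordinary* if the facing sides of its two plazas are in their original positions, at distance $3$. By Lemma 4, an admissible path crosses it in a single $3$-excursion. This excursion must be a segment parallel to the curb, so the crossing has a well-defined offset.

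### 5.2 Guards and passages

To put a *guard* $[a,b]\subset(0,\delta)$ on an ordinary street, cut its colour-1 mark down to $x\ge a$ and its colour-2 mark down to $x\le b$. A crossing must touch both marks, so its offset lies in $[a,b]$. Crossings with these offsets are unaffected. We allow $a=b$.

A *passage* consists of an ordinary street $e$ entering a plaza and an ordinary street $e'$ leaving it. We use only straight passages and left turns. A plaza has at most two passages, and if it has two, they share exactly one street.

Assign to each passage a colour $i\in\{1,2\}$, using different colours for two passages at one plaza. Set the side $\beta$ of the colour-$i$ mark on $e$, and the side $\alpha$ of the colour-$i$ mark on $e'$, as follows.

- For a *straight passage*, $\beta(x)=i+\delta/2$ and $\alpha(x')=i-\delta/2$.
- For a *left turn with Pythagorean ratio* $\rho=v/u$, $\beta(x)=i+ux$ and $\alpha(x')=i-vx'$.

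**Lemma 5.** *Crossings of $e$ and $e'$ at offsets $x$ and $x'$ can be joined within the limits if and only if $x'=x$ for a straight passage, or $x'=\rho x$ for a left turn.*

**Proof.** The $i$-excursion through the plaza has length $3-\beta(x)+\ell+\alpha(x')$, where $\ell$ is the length travelled between the two crossings. At a left turn the two left curbs meet at a corner of the plaza. So in the two cases the excursion has length at least

$$3+\sqrt{\delta^2+(x'-x)^2}-\delta\qquad\text{and}\qquad 3+\sqrt{x^2+x'^2}-ux-vx' , \tag{1}$$

with equality if the crossings are joined by a segment. By Cauchy–Schwarz, both expressions are at least $3$. They equal $3$ exactly under the stated conditions.

It remains to check the other colour $j\in\{1,2\}$ when a segment is used. Its two relevant sides satisfy $\beta\ge j\ge\alpha$, and at least one has its default value. Its excursion therefore has length at most $3-3\delta+\sqrt2\,\delta<3$. ∎

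### 5.3 Shifts

We now add a constant $c$ to the offset, where $0<c\le\delta$ and $c^2$ is rational. Although $c$ may be irrational, all coordinates must remain rational. We achieve this by splitting the shift into two parts whose irrational contributions to the exposure constraint cancel.

Choose a rational multiple $z\in[2/5,1/2]$ of $c$, and put

$$\kappa=\frac{1-z^2}{1+z^2},\qquad \mu=\frac{2z}{1+z^2},\qquad \sigma=\mu^2c,\qquad w=\kappa\mu c .$$

Then $\kappa$, $\sigma^2$ and $w$ are rational, $\kappa,\mu\ge3/5$, $w\le\delta/2$, and

$$\kappa^2+\mu^2=1,\qquad \mu w=\kappa\sigma,\qquad \sigma+\kappa w/\mu=c .$$

Define the rationals

$$L=1+\sigma^2/4,\qquad t_2=3+\delta-w,\qquad t_1=t_2-1+\sigma^2/4,\qquad t_0=t_1+L-3 .$$

They satisfy $(t_2-t_1)^2+\sigma^2=L^2$, $t_0\in[0,2\delta]$ and $t_1\in[2,2+2\delta]$.

Take three consecutive collinear streets $e_1,e_2,e_3$, with no other streets at the two plazas between them. Extend the coordinates of $e_2$ along the line, and make three changes.

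1. The two plazas become $[-\delta,t_0]\times[0,\delta]$ and $[t_2,3+\delta]\times[0,\delta]$.
2. The colour-2 mark of $e_1$ ends at $t=t_1-3$, and that of $e_2$ begins at $t=t_1$.
3. The colour-1 mark of $e_2$ gets $\beta(x)=1+t_0-\kappa x$. That of $e_3$ gets $\alpha(x')=1-\kappa x'$, in the coordinates of $e_3$.

The streets $e_1$ and $e_3$ remain ordinary.

**Lemma 6.** *Crossings of $e_1$ and $e_3$ at offsets $x$ and $x'$ can be joined through $e_2$ within the limits if and only if $x'=x+c$.*

**Proof.** The colour-2 marks of $e_1$ and $e_2$ have parallel facing sides at distance $3$. So the path continues straight at offset $x$, through $(t_0,x)$, up to $(t_1,x)$.

Split the remaining path up to the start of $e_3$ where it first reaches the line $t=t_2$. Let the two parts have lengths $\ell_1,\ell_2$ and change the offset by $\Delta_1,\Delta_2$. The limit for colour $3$ gives $t_1-t_0+\ell_1\le3$. Hence $\ell_1\le L$, and so $\Delta_1\le\sigma$. By Cauchy–Schwarz,

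$$\ell_1\ge\frac{(t_2-t_1)^2+\sigma\Delta_1}{L}=L-\frac\sigma L(\sigma-\Delta_1),\qquad \ell_2\ge\mu w+\kappa\Delta_2 .$$

The $1$-excursion from $e_2$ to $e_3$ has length

$$t_1-\beta(x)+\ell_1+\ell_2+\alpha(x')=3-L+\ell_1+\ell_2-\kappa(\Delta_1+\Delta_2).$$

Since $\mu w=\kappa\sigma$, this is at least

$$3+\Big(\kappa-\frac\sigma L\Big)(\sigma-\Delta_1)+(\ell_2-\mu w-\kappa\Delta_2). \tag{2}$$

The last two terms are nonnegative, so both vanish. As $\kappa>\sigma/L$, we get $\Delta_1=\sigma$ and $\Delta_2=\kappa w/\mu$. Thus $x'=x+c$.

Conversely, go straight to $(t_1,x)$, then to $(t_2,x+\sigma)$, and then to $(3+\delta,x+c)$. The three excursions considered above have length exactly $3$. The $1$-excursion from $e_1$ to $e_2$ has length $3-5\delta$. The $2$-excursion from $e_2$ to $e_3$ has length at most $L+\kappa c+2-3\delta<3$. ∎

For a negative shift, reflect the gadget in the centre line of the streets. For a zero shift, use two straight passages.

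### 5.4 Simulating an interval program

**Proof of Theorem 1.** Given an interval program with $n$ rules, build a ladder with $n$ rungs. It is shown here for $n=2$, in grid units.

```
           (0,2) <---- rule 2 ---- (5,2)
             |                       ^
             v                       |
           (0,1) <---- rule 1 ---- (5,1)
             |                       ^
             v                       |
start ---> (0,0) ----------------> (5,0) ---> goal
```

The start is at $(-1,0)$ and the goal is at $(6,0)$. Every pair of an incoming and an outgoing street is straight or a left turn. Outside the shifts, make every such pair a passage.

For a small rational $\varepsilon>0$, the value $\xi$ is represented by offset $\varepsilon\xi$ on the bottom row. Guard the first street by the single offset representing the initial value, and the last street by the one representing the target. Give the turn at $(5,0)$ ratio $3/4$ and the turn at $(0,0)$ ratio $4/3$.

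For rule $j$, put $\rho=\rho'\rho''$ and $s=3\varepsilon/(4\rho'')$. Equip rung $j$ as follows.

- The turn onto the rung has ratio $\rho'$, and the turn off it has ratio $\rho''$.
- Its first street has guard $s\rho I$, and its fifth has guard $sJ$.
- Streets 1–3 shift by $sc_1$, and streets 3–5 shift by $sc_2$.

By Lemmas 5 and 6, one round through this rung changes the offset as follows:

$$\varepsilon\xi\ \to\ \tfrac34\varepsilon\xi\ \to\ s\rho\xi\ \to\ s(\rho\xi+c_1)\ \to\ s\xi'\ \to\ \tfrac34\varepsilon\xi'\ \to\ \varepsilon\xi' .$$

The guards hold exactly when $\xi\in I$ and $\xi'\in J$. In that case all these offsets are positive, because $c_1\ge c_2$ implies $\rho\xi+c_1\ge\min(\rho\xi,\xi')$. Choose $\varepsilon$ so that these offsets, the guard endpoints and the absolute values of the shifts are all below $\delta$.

By Lemma 4, an admissible path makes some number of rounds and then leaves for the goal. It therefore yields an accepting run of the program. Conversely, Lemmas 5 and 6 turn an accepting run into an admissible path; the excursions of colours $1$ and $2$ at its two ends are shorter than a street.

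Every mark is a rational triangle or convex quadrilateral with nonempty interior, and there are $O(n)$ marks. Scale the environment and the limits to clear denominators, and apply Lemma 3. ∎

## 6 Computational complexity of the exponential penalty

A penalty does not enforce limits exactly. We therefore first bound the effect of a small violation.

**Lemma 7.** *Suppose all turn ratios are $3/4$ or $4/3$, and a path has excursions of length at most $3+\eta$, where $\eta\le1/100$. Define the offset of a crossing as that of its first point. Then the guards and the relations in Lemmas 5 and 6 hold up to an error $O(\eta^{1/4})$, with an absolute constant.*

**Proof.** Suppose a curve of length $\ell\le4$ advances by at least $\ell-\zeta$ in some direction. Every prefix, of length $\ell'$, then advances by at least $\ell'-\zeta$. By Pythagoras, the curve stays within $\sqrt{8\zeta}$ of the line through its first point in that direction.

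Lemma 4 still applies. By the preceding fact, a crossing of an ordinary street stays within $O(\sqrt\eta)$ of its offset. This proves the claim for guards. All sides $\alpha,\beta$ are $1$-Lipschitz, so the lower bounds (1) hold up to $O(\sqrt\eta)$. The expressions in (1) are therefore $3+O(\sqrt\eta)$, and a second use of the fact proves the claim for passages.

In a shift, the $2$-excursion from $e_1$ to $e_2$ stays within $O(\sqrt\eta)$ of offset $x$. Also $\ell_1\le L+\eta$, so $\Delta_1\le\sigma+O(\sqrt\eta)$. The bound (2) holds up to $O(\sqrt\eta)$, and each of its last two terms is at least $-O(\sqrt\eta)$. Both thus have absolute value $O(\sqrt\eta)$. This gives $|\Delta_1-\sigma|=O(\sqrt\eta)$ and $|\Delta_2-\kappa w/\mu|=O(\eta^{1/4})$. ∎

**Proof of Theorem 3, hardness.** A *bounded one-counter automaton* has an integer counter in $[0,b]$. Each transition tests the counter against an interval and adds a constant. With numbers in binary, reachability between configurations is PSPACE-complete (Fearnley and Jurdziński 2015).

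Take an instance of size $n$, and encode state $q\ge1$ and counter $v$ as $(b+1)q+v$. This gives an interval program with multipliers $\frac43\cdot\frac34$ and with integer shifts and interval endpoints. Build its ladder, with $1/\varepsilon\le2^{\mathrm{poly}(n)}$. Enlarge the ladder by an integer factor $K$ that is a multiple of all denominators.

If the program accepts, it does so without repeating a value. The unscaled ladder then has an admissible path whose length and number of excursions are at most some $H=2^{\mathrm{poly}(n)}$. After scaling, this path costs at most $3KH+He^{3K}\le2He^{3K}$. Put $B=3K+\lceil\ln 2H\rceil$.

Conversely, suppose a path costs at most $Ge^B\le Me^{3K}$, where $M=6GH$. Each of its excursions has unscaled length at most $3+\eta$, where $\eta=\ln(2M)/K$. Each crossing of an ordinary street costs at least $e^{3K}-1$, so there are at most $2M$ such crossings.

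Divide offsets by $\varepsilon$ on horizontal streets and by $3\varepsilon/4$ on vertical ones. Every gadget then acts as a translation, so the errors of Lemma 7 merely add. Their total is $O(M\eta^{1/4}/\varepsilon)$. Once $K$ exceeds a suitable polynomial in $M/\varepsilon$, we have $\eta\le1/100$ and this total is below $1/2$.

Now apply the rules chosen by the path exactly, starting from the initial value. The resulting values are integers within $1/2$ of the required intervals, whose endpoints are integers. They lie in those intervals, so the program accepts.

The instance has length $N\le\mathrm{poly}(n)\log G$. Taking $G=2^{n^C}$ for a large constant $C=C(\theta)$ gives $G\ge2^{N^\theta}$. ∎

**Proof of Theorem 3, membership.** Put $D=B+1$, $\tau=1/(100k)$ and $\tau'=\tau(1+1/(100D))$. Take a rational grid in every simplex of $F$, including its vertices. Make it so fine that each point is within $(\tau'-\tau)/(2k+2)$ of a grid point of the same simplex. Grid points have polynomially many bits.

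Define a graph whose nodes are tuples $(p,n_1,\dots,n_k)$, with $p$ a grid point and integers $0\le n_i\le D/\tau+2$. An arc to $(p',n_1',\dots,n_k')$ is a sequence of $k+2$ grid points from $p$ to $p'$, of total geodesic length at most $\tau'$. For each $i$, either $n_i'=n_i+1$, or $n_i'=1$ and the sequence meets $S_i$. The arc has weight $\tau'\sum_ie^{(n_i+1)\tau'}$. Arcs can be recognized in polynomial space.

A route from $(x_s,0,\dots,0)$ to a node at $x_g$ gives a path with $\lambda_i\le(n_i+1)\tau'$ along each arc. Its cost is at most the weight of the route.

Conversely, a path of cost at most $e^B$ has all $\lambda_i\le D$. Cut it into pieces of length $\tau$, the last possibly shorter. In each piece keep the endpoints and one contact with every safe set that it meets, and round them to the grid. This gives a route. After any piece, $(n_i-2)\tau\le\lambda_i(t)$ for all times $t$ in that piece. So the next arc weighs at most $1.1$ times the cost of that piece. The first arc weighs less than $0.1$, and the whole route at most $1.2e^B$.

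A lightest route repeats no node, so it has at most exponentially many arcs. Guess it arc by arc, add the weights divided by $e^B$ to polynomially many bits, and accept if the sum is at most $1.5$. Savitch's theorem completes the proof. ∎

## 7 Decidable cases

### 7.1 Two risk zones

We now make precise the pacing argument of Sec. 1.

**Proof of Theorem 2.** Assume $k=2$ and $T_1\le T_2$; for $k=1$ take $S_2=F$. Let $d$ be geodesic distance in $F$. Shortest paths bend only at vertices, so $d$ is a continuous semialgebraic function. We use two standard facts (Basu, Pollack and Roy 2006). First-order sentences over the reals are decidable, and a semialgebraic set has finitely many connected components, which are semialgebraic and computable.

*Legs.* A *leg* is an ordered pair $(p,q)$ of coloured points, one in $S_1$ and one in $S_2$. Its length is $d(p,q)$. Draw an arc from $(p,q)$ to $(p',q')$ if $q$ and $p'$ have the same colour $i$ and there is a chain $q=z_0,\dots,z_r=p'$ in $S_i$, with $r\ge0$, such that

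$$d(z_{j-1},z_j)\le T_i\ \text{ for all } j,\qquad d(p,q)+\sum_j d(z_{j-1},z_j)+d(p',q')\le T_{3-i}.$$

An admissible path exists exactly when there is a route from the leg $(x_s,x_s)$ to the leg $(x_g,x_g)$. Given a route, join its points by geodesics. Given a path, choose for each $i$ finitely many visits to $S_i$, including both ends, with gaps at most $T_i$, and merge the two lists.

Cover $S_i$ by finitely many sets of geodesic diameter at most $T_i$. By the triangle inequality, a chain needs at most two points from each. So the arc relation is semialgebraic and computable.

*Pacing.* Let

$$U=\{(a,b)\in S_1\times S_2:\ 2d(a,b)\le T_1,\ \ 2d(a,b)<T_2\}.$$

Call a leg *short* if it or its reverse lies in $U$. For $(a,b)\in U$ there are arcs in both directions between $(a,b)$ and $(b,a)$. If $(a',b')\in U$ is close enough to $(a,b)$, the chain $a,a'$ and its reverse give arcs $(b,a)\to(a',b')$ and $(b',a')\to(a,b)$. Thus the classes of mutual reachability are open in $U$, and each component of $U$ lies in one class.

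We may therefore add arcs between any two short legs from the same component. It remains to give a computable bound on the number of arcs in a route with fewest arcs. The existence of a route is then a first-order sentence.

Let $U$ have $C$ components. Such a route has at most $2C$ short legs, so it suffices to bound each run of consecutive legs that are not short. If $T_1<T_2$, a leg from colour $1$ to colour $2$ and the next leg have total length at most $T_1$, unless an added arc joins them. Either way one of them is short. So a run has at most two legs.

*Equal limits.* Let $T_1=T_2=2h$. In a run of two or more legs, all legs have length exactly $h$ and all chains have length zero. The run is thus a sequence $p_0,\dots,p_r$ of alternating colours. Inner points of the same colour are distinct, since otherwise the route could be shortened.

Call an inner point $p_j$ *loose* if $d(p_j,z)<h$ for some point $z$ of the other colour. Then $(p_j,z)$ is short, and there are arcs

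$$(p_{j-1},p_j)\to(p_j,z)\qquad\text{and}\qquad(z,p_j)\to(p_j,p_{j+1}).$$

If loose points $p_j,p_l$ with $l>j+2$ gave legs in the same component, the route could again be shortened. So the run has at most $3C$ loose points.

Call a point *special* if it is a vertex of the triangulation or the foot of a perpendicular from a vertex to an edge. There are finitely many special points, and each occurs at most twice as an inner point.

Suppose $p_j$ is not special, and its two neighbours are inner and not loose. Then $p_j$ is a nearest point of its safe set to each neighbour. So it lies in the relative interior of an edge of that set. The geodesics to both neighbours leave this edge perpendicularly, since otherwise sliding $p_j$ would shorten them. They meet no vertex, because $p_j$ is not special, so they are segments of length $h$. As the neighbours are distinct, $p_j$ is their midpoint.

Hence, apart from a computably bounded number of exceptional indices, the run advances along straight lines in steps of $h$. Each straight stretch has at most $\operatorname{diam}(F)/h+1$ points. This gives the required bound. ∎

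### 7.2 Roadmaps

Like Salzman, Hou and Srinivasa, we keep a small set of dominating walks. We construct it by induction on the set of colours, using the arch factorization of Hébrard (1991).

**Proof of Theorem 4.** A walk *has colour $i$* if it visits a vertex of $S_i$ after at least one edge. A walk $W'$ *dominates* $W$ if it has the same endpoints and colours, is no longer, and can replace $W$ in any admissible walk without destroying admissibility.

For each set $A$ of colours we construct a family $\mathcal F_A$. It will contain a dominating walk for every walk that has colour set $A$ and occurs in an admissible walk.

For $A=\emptyset$, take a shortest colourless walk for each ordered pair of endpoints, including the empty walks. A nonempty colourless walk lies inside a single excursion of each colour, so shortening it does no harm.

Let $A\neq\emptyset$. An *arch* is a walk with colour set $A$ that loses a colour when its last edge is removed. Any walk with colour set $A$ splits greedily as $X_1\cdots X_rY$, where $r\ge1$, the $X_j$ are arches, and $Y$ has fewer colours. Let $\mathcal F=\bigcup_{A'\subsetneq A}\mathcal F_{A'}$. By induction we may assume that $Y\in\mathcal F$ and that each $X_j$ is a member of $\mathcal F$ followed by one edge.

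Form a graph whose nodes are the arches of this form, weighted by their lengths. Link $X$ to $X'$ if $X'$ starts where $X$ ends and, for each $i\in A$, every $i$-excursion of $XX'$ that ends after $X$ respects its limit. Such an excursion begins inside $XX'$, because $X$ has colour $i$.

The sequence $X_1,\dots,X_r$ is a route in this graph. Replace it by a shortest route from $X_1$ to $X_r$. For $i\in A$, excursions that end by the end of $X_1$, or after $X_r$, are unchanged, and the links check all others. For $i\notin A$, the walk lies inside one excursion, which gets no longer. The new walk therefore dominates the old one.

Thus $\mathcal F_A$ needs one walk for each triple $(X_1,X_r,Y)$. If the roadmap has $m$ edges, there are $O(m^2|\mathcal F|^3)$ triples. For fixed $k$, all families are therefore computed in polynomial time. We return the shortest admissible walk from $x_s$ to $x_g$ among their members, if there is one. ∎

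## 8 Conclusions and future work

With three exposure limits, the loss of optimal substructure rules out a complete planner for a point robot in the plane. In particular, no algorithm can always construct a finite roadmap that contains an admissible path whenever the environment does. Here we mean roadmaps with straight edges and algebraic vertices, on which the procedure of Sec. 7.2 would decide P1.

Several questions remain. Theorem 1 relies on limits that are met with equality, and we do not know whether P1 stays undecidable when all inequalities are strict. Theorem 2 gives no efficient algorithm, and the complexity of both P1 and P2 for two zones is open. Finally, our safe sets are chosen freely. It would be interesting to know what happens when each must be the visibility region, or the shadow, of a single observer.

## References

Asarin, E.; Maler, O.; and Pnueli, A. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138.

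Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Besicovitch, A. S. 1940. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society* 15.

Canny, J., and Reif, J. 1987. New lower bound techniques for robot motion planning problems. In *FOCS*.

De Carufel, J.-L.; Grimm, C.; Maheshwari, A.; Owen, M.; and Smid, M. 2014. A note on the unsolvability of the weighted region shortest path problem. *Computational Geometry* 47(7).

Fearnley, J., and Jurdziński, M. 2015. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243. arXiv:1302.3109.

Hébrard, J.-J. 1991. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science* 82.

Ho, H.-M., and Ouaknine, J. 2015. The cyclic-routing UAV problem is PSPACE-complete. In *FoSSaCS*.

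Matiyasevich, Y. 1993. *Hilbert's Tenth Problem*. MIT Press.

Mitchell, J. S. B., and Papadimitriou, C. H. 1991. The weighted region problem: Finding shortest paths through a weighted planar subdivision. *Journal of the ACM* 38(1).

Nieuwveld, J. 2026. On existential Büchi arithmetic in two coprime bases. arXiv:2608.24410.

Pheidas, T. 1987. An undecidability result for power series rings of positive characteristic. *Proceedings of the AMS* 99.

Quartz, T.; Shevchenko, I. O.; De Sterck, H.; and Liu, J. 2026. Mortality is undecidable for 2×2 integer matrices. arXiv:2611.06562.

Reif, J. H.; Tygar, J. D.; and Yoshida, A. 1994. Computability and complexity of ray tracing. *Discrete & Computational Geometry* 11.

Salzman, O.; Hou, B.; and Srinivasa, S. 2017. Efficient motion planning for problems lacking optimal substructure. arXiv:1703.02582.

Salzman, O., and Srinivasa, S. 2016. Open problem on risk-aware planning in the plane. arXiv:1612.05101.

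Surur, K., and Ornik, M. 2026. Resource-constrained shortest path with polytopic reset sets. arXiv:2604.23480.

Takei, R.; Chen, W.; Clawson, Z.; Kirov, S.; and Vladimirsky, A. 2015. Optimal control with budget constraints and resets. *SIAM Journal on Control and Optimization* 53(2).
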